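# Existence of Pareto Optimal Determinizations Is Highly Undecidable for One-Counter Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective preexpectation of a probabilistic program is the closure of the set of vectors that its determinizations achieve. Verscht et al. ask when the Pareto optimal points of this closure are achieved *precisely*. We study this question for programs with one counter, finitely many finite-range variables, and two indicator objectives. Deciding whether *some* Pareto optimal point is achievable is $\Sigma^1_1$-complete, and deciding whether *all* are is $\Pi^1_1$-complete. The second objective causes this jump: with one counter and one objective, both problems are arithmetical. We obtain a one-counter program that has Pareto optimal determinizations, but none with computable or even hyperarithmetical guards. With two counters and two objectives, the second problem is $\Pi^1_2$-complete, and the achievable set need not be Borel.

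## 1 Introduction

A probabilistic program with nondeterministic choices describes a planning problem. A *determinization* solves it by strengthening the guards until no choice is left [2]. When several expected values matter at once, the best trade-offs form a Pareto front. Verscht, Mertens, Batz, Junges, Kaminski, and Katoen [15] introduced a transformer $\mathsf{mop}$ for this setting. They proved that it yields the *closure* of the set of vectors achieved by finite mixtures of determinizations.

The closure cannot be dropped, since a point on the front may be approached without being reached. The synthesis method of [15] therefore assumes that certain weighted sums of the objectives have optimal determinizations. An efficient characterization of when Pareto optimal points are precisely achievable is left open [15, Sec. 10]. Two questions stand out: *does a given program have any Pareto optimal determinization, and can its entire front be achieved?*

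For finite-state programs both answers are always yes [4]. We show that adding a single counter puts both questions beyond the hyperarithmetical sets. A one-counter program is not a universal machine, so the computation has to take place elsewhere. It takes place in the program's optimal values, and the *weight* that trades one objective against the other serves as an infinite input tape.

**Contributions.** For every fixed number $n$ of objectives, we prove the following bounds for the counter programs of Section 3.

| | $n=1$ | $n\ge2$: some Pareto point achievable | $n\ge2$: all Pareto points achievable |
|---|---|---|---|
| one counter | in $\Sigma^0_5$ | $\Sigma^1_1$-complete | $\Pi^1_1$-complete |
| two counters | in $\Sigma^1_1$ | $\Sigma^1_1$-complete | $\Pi^1_2$-complete |

- From any computable tree we construct two one-counter programs with two objectives. In the first, a weight has an optimal determinization exactly if it encodes an infinite path. In the second, it has one exactly if it does not (Sections 4 and 5).
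- For one-counter programs, we characterize the achievable extreme points by an arithmetical condition. This gives the matching $\Pi^1_1$ bound and separates one objective from two (Section 6).
- We deduce that no calculus whose derivations can be checked relative to first-order arithmetic is sound and complete for either question. We also treat two counters (Section 7).

Proofs omitted from the main text are given in full in the appendix.

## 2 Overview

### 2.1 Unattained Optima for a Single Objective

Consider the following program, started with $k=0$. The loop `while *` runs for as long as the strategy wishes.

```
while * { k := k+1 };   z := 0;
while k > 0 { k := k-1;  {z := 1} [1/2] {skip} }
```

Leaving the first loop at $k$ gives the objective $[z=1]$ the value $U_k=1-2^{-k}$. The optimum $1$ is not attained. Our programs have essentially this shape, with a larger body in the last loop. Whether their optima are attained again depends on how a sequence $U_k$ approaches its limit.

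### 2.2 From One Weight to All Weights

Take two objectives and the weight vector $(t,1-t)$. The optimal values of the last loop are obtained by applying the weakest preexpectation transformer of its body $k$ times to $tf_1+(1-t)f_2$. We design the body so that each application performs one step of a machine that reads the digits of $t$. The machine checks whether these digits describe an infinite path through a given tree.

The machine configuration is stored in small deviations of the values from a common baseline. Since the transformer can only maximize and average, every step adds a nonnegative *toll* to that baseline. We use this in two ways.

First, a bonus paid for each accepted tree node can outweigh all future tolls. Then $U_k$ exceeds its limit infinitely often exactly when $t$ encodes a path.

Second, we can make the toll vanish while the machine waits for input. Along a path the baseline keeps rising, so its limit is never reached. For other weights, either the baseline becomes constant, or the machine rejects and we pay a bonus for the rejection.

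## 3 Counter Programs

An *$m$-counter program* is a pGCL program with $m$ counters over $\mathbb N$ and finitely many finite-range variables. Counters are only incremented, decremented, and tested for zero. All probabilities are rational constants. An *instance* consists of such a program $C$, an initial state $\sigma$, and postexpectations $f=(f_1,\dots,f_n)$. Each $f_i$ is a nonnegative rational-valued function of the finite-range variables.

The *configurations* of the operational Markov decision process (MDP) are pairs of a program location and a state. We write $s_0$ for the initial one. A *pure determinization* resolves each choice by an arbitrary predicate on the state, so it is a memoryless deterministic scheduler of this MDP. A *mixed determinization* is a finite mixture of pure ones. The *value* of a scheduler is the expected vector $f$ at termination, where divergence contributes $0$.

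A vector $p\ge0$ is *achievable* if some mixed determinization has value at least $p$. Let $\mathrm{Ach}$ be the set of these vectors, and let $K$ be the multiobjective preexpectation of $f$ at $\sigma$. We use three results of [15, Sec. 5.3, Thm. 7.1, Apps. B and C].

- **(S1)** $K$ is the closure of $\mathrm{Ach}$. It is compact, convex, and downward closed in $\mathbb R^n_{\ge0}$.
- **(S2)** For each weight vector $w$, we have $\mathsf{wp}[C](w\cdot f)(\sigma)=\max_{p\in K}w\cdot p$.
- **(S3)** Let $K_s$ be the closed, downward closed convex hull of the values of history-dependent deterministic schedulers from $s$. Then $K=K_{s_0}$. These sets are the least solution of $K_s=\{p:0\le p\le f(s)\}$ for terminal $s$, and otherwise
$$K_s=\operatorname{conv}\bigcup_a\sum_{s'}P(s,a,s')\,K_{s'}.$$

The Kleene iterates of this system are computable rational polytopes. Their rational points form a dense subset $D_s$ of $K_s$, which is computably enumerable uniformly in $s$.

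A point is *Pareto optimal* if it is maximal in $K$. A determinization is Pareto optimal if its value is.

> **Problem 1 (SOME).** Given an instance, is some Pareto optimal point achievable?
>
> **Problem 2 (ALL).** Given an instance, is every Pareto optimal point achievable? Equivalently, is $\mathrm{Ach}=K$?

For $n=1$ the two problems coincide. For $n=2$ and $t\in[0,1]$, put
$$w_t=(t,1-t),\qquad h(t)=\max_{p\in K}w_t\cdot p,\qquad F_t=\{p\in K:w_t\cdot p=h(t)\}.$$
We call $t$ *attained* if the face $F_t$ meets $\mathrm{Ach}$. Equivalently, some pure determinization is optimal for $w_t\cdot f$ at $\sigma$. By separation, every Pareto optimal point lies in some $F_t$. For $0<t<1$, all points of $F_t$ are Pareto optimal.

**Background on trees.** For a prefix-closed set $T\subseteq\mathbb N^*$, let $[T]$ be its set of infinite paths. We use the following classical facts [13, Ch. 16].

- Every $\Sigma^1_1$ set of numbers has the form $\{i:[T_i]\ne\emptyset\}$ for uniformly computable trees $T_i$. The same normal form holds with a parameter from $\{0,1\}^\omega$.
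- Some computable tree has an infinite path but no hyperarithmetical one.
- The hyperarithmetical sets are closed under arithmetical definitions. They include the set of true sentences of first-order arithmetic, but no $\Sigma^1_1$-complete or $\Pi^1_1$-complete set.

## 4 Piecewise Affine Maps as Preexpectation Transformers

A function is *piecewise affine* (PA) if it is built from rational affine functions by sums, rational multiples, $\max$, and $\min$. Such functions are Lipschitz. A function is *max-affine* if it is a maximum of finitely many rational affine functions. A *box* is a product of compact rational intervals, possibly degenerate. Distances refer to the maximum norm.

A PA map becomes convex once a suitable toll is added. The toll can be made to vanish in a region where the map is already affine.

**Lemma 4.1 (Tolls).** *Let $G:\mathbb R^d\to\mathbb R^d$ be PA and affine on a box $\Omega$. Let $W$ be a box in the interior of $\Omega$. One can compute a max-affine function $\tau\ge0$ such that*

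1. *$\tau+G_i$ and $\tau-G_i$ are max-affine for every $i$,*
2. *$\tau=0$ on a neighborhood of $W$, and*
3. *$\tau\ge1$ outside $\Omega$.*

Let the variable $z$ range over $\{0,\pm1,\dots,\pm(d+1)\}$. For $x\in\mathbb R^d$, a baseline $m$, and a scale $\lambda>0$, define a function $E[m,\lambda,x]$ of $z$ by
$$0\mapsto m,\qquad \pm i\mapsto m\pm\lambda x_i\quad(1\le i\le d),\qquad \pm(d+1)\mapsto m\pm\lambda.$$

**Lemma 4.2 (Simulation).** *Let $G$ and $\tau$ be as above. For every rational $\rho>0$ below a computable bound, one can construct a loop-free program $B$ over $z$ such that, whenever $E[m,\lambda,x]\ge0$,*
$$\mathsf{wp}[B]\big(E[m,\lambda,x]\big)=E\big[m+\rho\lambda\,\tau(x),\ \rho\lambda,\ G(x)\big].$$

## 5 From Trees to Weighted Objectives

Fix a computable tree $T$, given by an algorithm that decides it.

### 5.1 Reading a Path from a Weight

For $\beta\in\{0,1\}^\omega$ and $\alpha\in\mathbb N^\omega$, define
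$$\xi(\beta)=\sum_{j\ge0}2\beta_j4^{-j-1},\qquad \operatorname{code}(\alpha)=\xi(0^{\alpha_0}1\,0^{\alpha_1}1\cdots)\in(0,1).$$
We have $\xi(\beta)\in\beta_0/2+[0,1/6]$, and deleting the first bit changes $\xi$ to $4\xi-2\beta_0$. In particular, $\alpha$ is computable from $\operatorname{code}(\alpha)$.

Let $M_T$ be a deterministic counter machine [10] with finitely many states $0,1,2,\dots$ and finitely many counters. It starts in state $0$ with all counters zero. Only state $0$ reads input.

- On reading $0$, the machine increments its first counter and stays in state $0$.
- On reading $1$, it enters state $1$ and begins a terminating computation. This appends the first counter to a stored sequence, resets that counter, and tests whether the sequence lies in $T$. If so, the machine returns to state $0$. Otherwise it halts.

We represent a configuration of $M_T$ by a real vector $c=(q,\xi,y_1,y_2,\dots)$. Here $q$ is the state, $\xi$ encodes the unread input, and a counter holding $j$ is stored as $y_i=2^{-j}$.

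Each case of each non-halting instruction has a *core*. This is the box in which $q$ is the instruction's state, all other coordinates lie in $[0,1]$, and the restriction below holds. Each case also has an affine update, which sets $q$ to the successor state and makes the listed changes.

| case | restriction | changes |
|---|---|---|
| read $0$ | $\xi\in[0,1/6]$ | $\xi:=4\xi,\ y_1:=y_1/2$ |
| read $1$ | $\xi\in[1/2,2/3]$ | $\xi:=4\xi-2$ |
| increment counter $i$ | none | $y_i:=y_i/2$ |
| test $i$: zero | $y_i=1$ | none |
| test $i$: nonzero, decrement | $y_i\le1/2$ | $y_i:=2y_i$ |

Distinct cores are at distance at least $1/3$. Their closed $1/8$-neighborhoods, called *cells*, are therefore disjoint. Write $A_\Gamma$ for the update of the cell $\Gamma$. For a sufficiently large integer $L$, the PA map with coordinates
$$H_i(c)=\min\Big(L,\ \min_\Gamma\big(A_{\Gamma,i}(c)+L\operatorname{dist}(c,\Gamma)\big)\Big)$$
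is bounded and agrees with $A_\Gamma$ on each cell $\Gamma$. The PA function
$$\operatorname{alarm}(c)=\min\big(1,\max(0,\,16\operatorname{dist}(c,\text{cores})-1)\big)$$
is $0$ within distance $1/16$ of the cores and $1$ outside the cells. We add two coordinates $e$ and $o$, and set
$$G(c,e,o)=\big(H(c),\ \min(2,\,e+\operatorname{alarm}(c)),\ \min(1,\,2q-1)-2e\big).$$

Let $W_0$ be the core for reading $0$, and let $W_0^+$ be its closed $1/16$-neighborhood. The map $G$ is affine on $\Omega=W_0^+\times[-1,1]\times[-2,2]$. Apply Lemma 4.1 with $W=W_0\times\{0\}\times[-1,1]$ to obtain $\tau$.

For $t\in[0,1]$, let $x_0(t)$ be given by $q=0$, $\xi=t$, all $y_i=1$, and $e=o=0$. Write $x_k(t)=G^k(x_0(t))=(c_k,e_k,o_k)$. All these orbits lie in one box, which can be computed.

**Lemma 5.1.** *Every $t\in[0,1]$ is of exactly one of three types.*

- Path: *$t\in\operatorname{code}([T])$. Then all $e_k$ are $0$, infinitely many $o_k$ are $1$, and $\tau(x_k)\ge1$ infinitely often.*
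- Waiting: *all $c_k$ lie in cores and all $e_k$ are $0$. For all large $k$, we have $x_k\in W$ and $o_k=-1$.*
- Rejected: *for all large $k$, we have $e_k\ge1$ and $o_k\le-1$.*

### 5.2 Two Complementary Programs

Let $\Lambda\ge2$ be a Lipschitz constant of $G$, and let $\Theta$ bound $\tau$ on all orbits. Take $B$ from Lemma 4.2, with $\rho$ so small that
$$\rho\le\Lambda^{-2}\qquad\text{and}\qquad \Theta\rho/(1-\rho)\le1/2.\tag{1}$$
Let `ie` and `io` be the indices of the coordinates $e$ and $o$. The loop `while flip` continues with probability $1/2$. Both it and `while *` are expressed in pGCL with a Boolean flag. The following programs start with $k=0$.

```
C_some:                            C_all:
  while flip { k := k+1 };
  while *    { k := k+1 };           while * { k := k+1 };
  z := io;                           z := ie;
  while k > 0 { k := k-1; B }        while k > 0 { k := k-1; B }
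```

Both use the postexpectations $f_1=E[\frac12,\frac12,x_0(1)]$ and $f_2=E[\frac12,\frac12,x_0(0)]$. Since $x_0(t)$ is affine in $t$,
$$w_t\cdot f=E[\tfrac12,\tfrac12,x_0(t)].$$
The $f_i$ take values in $\{0,\frac12,1\}$. By appending a fair coin $g\in\{0,1\}$, we can replace them by the indicators $[2f_i>g]$ without changing any value.

**Theorem 5.2.** *The two one-counter programs are computable from $T$ and have the following properties.*

1. *In $C_{\rm some}$, a weight $t$ is attained if and only if $t\in\operatorname{code}([T])$.*
2. *In $C_{\rm all}$, no weight in $\operatorname{code}([T])$ is attained. For every other $t\in[0,1]$, the entire face $F_t$ is achievable.*

The second claim covers extreme points that no weight exposes. This is why the toll must vanish on a whole neighborhood of $W$.

## 6 Achievable Extreme Points with One Counter

An ordered basis $\mathbf w=(w^1,\dots,w^n)$ of $\mathbb R^n$ orders vectors $p$ lexicographically by $(w^1\cdot p,\dots,w^n\cdot p)$. Let $u_{\mathbf w}(s)$ be the largest point of $K_s$ in this order.

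**Theorem 6.1.** *For fixed $n$, the statement "$u_{\mathbf w}(s_0)$ is achievable" is an arithmetical property of a one-counter instance and a real basis $\mathbf w$. For $n=1$ and $\mathbf w=(1)$, it is $\Sigma^0_5$.*

The statement quantifies over uncountably many determinizations. To remove that quantifier, we consider the set of configurations $s$ from which $u_{\mathbf w}(s)$ can be achieved. Its part at counter value $\ell+1$ determines its part at $\ell$, and each part is a subset of one fixed finite set. Only finitely many infinite sequences of parts are consistent in this way, and each has a finite description.

## 7 The Complexity of Precise Achievability

**Theorem 7.1.** *For one-counter instances with a fixed number $n\ge2$ of objectives, SOME is $\Sigma^1_1$-complete and ALL is $\Pi^1_1$-complete. Hardness holds for indicator objectives. For $n=1$, both problems are in $\Sigma^0_5$.*

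*Proof.* Codes lie in $(0,1)$, so their faces consist of Pareto optimal points. By Theorem 5.2, $C_{\rm some}$ satisfies SOME exactly if $[T]\ne\emptyset$, and $C_{\rm all}$ satisfies ALL exactly if $[T]=\emptyset$. Adding zero objectives gives hardness for $n>2$.

By compactness, $p\in K$ is Pareto optimal exactly if the following holds: for every rational $\varepsilon>0$ there is a rational $\delta>0$ such that no $p'\in D_{s_0}$ has both $p'_i>p_i-\delta$ for all $i$ and $\sum p'_i>\sum p_i+\varepsilon$. This is arithmetical in $p$. The value of a mixed determinization is arithmetical in its guards and mixing weights. Hence SOME is in $\Sigma^1_1$, for any number of counters.

Every extreme point of $K$ equals $u_{\mathbf w}(s_0)$ for some $\mathbf w$: take a supporting hyperplane at the point, and continue by induction within that hyperplane. The set $K$ is the convex hull of its extreme points, and $\mathrm{Ach}$ is convex. Thus ALL holds exactly if $u_{\mathbf w}(s_0)$ is achievable for every $\mathbf w$. By Theorem 6.1 this is $\Pi^1_1$. The same theorem covers $n=1$. ∎

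The theorem limits every extension of the calculus of [15]. Suppose that derivations are finite and can be checked with an oracle for first-order arithmetic, as is usual for relative completeness. The derivable statements then form a hyperarithmetical set. Such a calculus cannot be sound and complete for SOME, ALL, or either negation, even on one-counter programs with two objectives.

There is also an obstacle to synthesis for a single, fixed program.

**Corollary 7.2.** *Each of the following occurs for some one-counter instance with two indicator objectives.*

1. *Pareto optimal determinizations exist, but none has hyperarithmetical guards, and no hyperarithmetical weight is attained.*
2. *$\mathrm{Ach}\ne K$, although every hyperarithmetical point of $K$ is achievable and every hyperarithmetical weight is attained.*

With a second counter, ALL rises by another level.

**Theorem 7.3.** *For two-counter instances with a fixed number $n\ge2$ of objectives, ALL is $\Pi^1_2$-complete. For some two-counter instance with two indicator objectives, $\mathrm{Ach}$ is not Borel.*

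## 8 Related Work

Verscht et al. [15] supply the framework and the question, building on the single-objective synthesis of Batz et al. [2]. For finite MDPs with reachability objectives, achievable sets are polytopes [4]. Main and Randour [8] give sufficient conditions for the closedness of payoff sets under more general payoffs.

**One-counter MDPs.** Brázdil et al. [3] decide qualitative termination questions for this model. Piribauer and Baier [12] prove that single-objective threshold problems are hard for the Positivity problem. All of these problems are arithmetical. We know of no earlier analytical hardness result for the existence of optimal or Pareto optimal strategies in one-counter MDPs.

**Simulation techniques.** Piribauer and Baier store a linear recurrence in differences of optimal values, and they sample the counter at the start, as $C_{\rm some}$ does. Balaji et al. [1] simulate $(\max,+,-)$-programs by value iteration, using a common offset. Lemma 4.2 is a version of these ideas. Simulating machines by PA maps and encoding tapes in base four are classical [7, 14]. Our additions are the use of the weight as an infinite input, the locally vanishing toll, and the translation of infinite machine behavior into attainment.

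**Hardness for probabilistic programs.** Kaminski and Katoen [6] locate termination and expected outcomes in the arithmetical hierarchy. Majumdar and Sathiyanarayana [9] prove that positive almost-sure termination with nondeterminism is $\Pi^1_1$-complete. Both treat Turing-complete languages. Theorem 7.3 uses the familiar method of letting nondeterminism guess a path through a tree [5, 9]. That method requires the program to store the current node and test it, which our one-counter programs never do.

## 9 Conclusion

We have determined the complexity of deciding whether some, or all, Pareto optimal points of a one- or two-counter program with at least two objectives are achievable. The closure in the semantics of $\mathsf{mop}$ makes a large difference. Membership of a rational point in $K$ is $\Pi^0_2$ by (S3), whereas deciding whether the closure adds any point is $\Sigma^1_1$-complete with one counter and two objectives.

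**Limitations and future work.** We do not claim that the bound $\Sigma^0_5$ is optimal. Our one-counter lower bounds concern the front as a whole, and do not classify achievability of a given rational target. Our hard programs also contain a loop that a strategy may run forever. Some nontermination is necessary, as Remark C.1 shows.

## References

[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP 2019.

[2] K. Batz, T. J. Biskup, J.-P. Katoen, T. Winkler. Programmatic strategy synthesis: Resolving nondeterminism in probabilistic programs. POPL 2024.

[3] T. Brázdil, V. Brožek, K. Etessami, A. Kučera, D. Wojtczak. One-counter Markov decision processes. SODA 2010.

[4] K. Etessami, M. Kwiatkowska, M. Y. Vardi, M. Yannakakis. Multi-objective model checking of Markov decision processes. LMCS 4(4), 2008.

[5] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33, 1986.

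[6] B. L. Kaminski, J.-P. Katoen. On the hardness of almost-sure termination. MFCS 2015.

[7] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. Theor. Comput. Sci. 132, 1994.

[8] J. C. A. Main, M. Randour. Mixing any cocktail with limited ingredients. arXiv:2502.18296.

[9] R. Majumdar, V. R. Sathiyanarayana. Positive almost-sure termination: Complexity and proof rules. POPL 2024.

[10] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[11] D. Ornstein. On the existence of stationary optimal strategies. Proc. AMS 20, 1969.

[12] J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. TheoretiCS, 2024.

[13] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[14] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. JCSS 50, 1995.

[15] L. Verscht, H. Mertens, K. Batz, S. Junges, B. L. Kaminski, J.-P. Katoen. Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268, 2026.

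## A Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.1

Max-affine functions are closed under sums, nonnegative multiples, and maxima. Every PA function is effectively a difference of two of them, by induction and the identity
$$\max(\varphi-\varphi',\psi-\psi')=\max(\varphi+\psi',\psi+\varphi')-(\varphi'+\psi').$$
Both can be taken nonnegative: choose one affine piece of each, and add the absolute values of these two pieces to both functions.

Let $A$ be the affine map that agrees with $G$ on $\Omega$. Write $g_i=G_i-A_i=\varphi_i-\varphi_i'$ in this way, and put $\psi=1+\sum_i(\varphi_i+\varphi_i')$. Then $\psi$ and $\psi\pm g_i$ are max-affine, and $\psi\ge1+|g_i|$.

For $\Omega=\prod_j[a_j,b_j]$, let $\gamma(x)=\max_j\max(a_j-x_j,\,x_j-b_j)$. This function is negative on $W$ and positive outside $\Omega$. Choose a positive integer $M$ such that $\chi=\psi+M\gamma$ is negative on $W$. Then $\tau=\max(0,\chi)$ satisfies claims 2 and 3. Moreover,
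$$\tau\pm g_i=\max(0,\chi\pm g_i).$$
On $\Omega$ this holds because $g_i=0$. Outside $\Omega$ it holds because $\chi\ge|g_i|$. Adding $\pm A_i$ proves claim 1. ∎

### A.2 Proof of Lemma 4.2

Put $G_0=0$ and $G_{d+1}=1$. For each value of $z$, Lemma 4.1 gives a finite set $\mathcal A_z\subseteq\mathbb Q^{d+1}$ with
$$\tau(x)+\operatorname{sgn}(z)\,G_{|z|}(x)=\max_{\kappa\in\mathcal A_z}\kappa\cdot(x,1).$$
Suppose that $\rho\|\kappa\|_1\le1$ for all these $\kappa$. The program $B$ branches on $z$ and chooses $\kappa\in\mathcal A_z$ nondeterministically. It then sets $z$ to $\operatorname{sgn}(\kappa_j)\,j$ with probability $\rho|\kappa_j|$ for each $j$, and to $0$ with the remaining probability.

Under the choice $\kappa$, the expected value of $E[m,\lambda,x]$ is $m+\rho\lambda\,\kappa\cdot(x,1)$. Maximizing over $\kappa$ gives the claim. ∎

## B Omitted Proofs of Section 5

### B.1 Proof of Lemma 5.1

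The sequence $e_k$ is nonnegative and nondecreasing. If some $c_j$ lies outside the cells, then $e_k\ge1$ for $k>j$. Hence $o_k\le-1$ for $k>j+1$, and $t$ is rejected.

Suppose instead that all $c_k$ lie in cells. By induction, the coordinates $q$ and $y$ describe an exact run of $M_T$, whose input bits $\beta_0,\beta_1,\dots$ are given by the reading cells visited. The halting state has no cell, so this run does not halt. It therefore reads infinitely many bits. After $j$ of them, the coordinate $\xi$ equals
$$4^j\Big(t-\sum_{i<j}2\beta_i4^{-i-1}\Big).$$
This stays bounded, so $t=\xi(\beta)$. Consequently $\xi$ always encodes the unread input, all $c_k$ lie in cores, and all $e_k$ are $0$.

If $\beta$ has finitely many ones, the orbit eventually stays in $W$ with $o_k=-1$, and $t$ is waiting. Otherwise $t=\operatorname{code}(\alpha)$ for some $\alpha$. All prefixes of $\alpha$ pass the test, so $\alpha\in[T]$.

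Conversely, if $t=\operatorname{code}(\alpha)$ with $\alpha\in[T]$, the orbit follows the corresponding non-halting run inside the cores. It has $q=1$ infinitely often. At each such time $k$, we have $x_k\notin\Omega$ and $o_{k+1}=1$. The stated properties of $e_k$ and $o_k$ make the three types disjoint. ∎

### B.2 Proof of Theorem 5.2

Let $U_k(t)$ be the optimal value of $w_t\cdot f$ when `while *` is left with counter $k$. Put $b_k=o_k$ for $C_{\rm some}$ and $b_k=e_k$ for $C_{\rm all}$. Applying Lemma 4.2 $k$ times gives
$$U_k(t)=\tfrac12+\tfrac12\sum_{j<k}\rho^{j+1}\tau(x_j)+\tfrac12\rho^kb_k.\tag{2}$$
For fixed $t$, one pure determinization of the last loop attains all these values: with $j$ iterations remaining after the current one, it picks a vector $\kappa$ that is maximal at $x_j(t)$.

Let $U_\infty=\lim_kU_k\ge\frac12$. By (1) and (2),
$$U_k=U_\infty+\tfrac12\rho^k(b_k-r_k),\qquad r_k=\sum_{j\ge0}\rho^{j+1}\tau(x_{k+j})\in[0,\tfrac12].\tag{3}$$
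Each $U_k$ is continuous, and $|U_k-U_\infty|=O(\rho^k)$ uniformly in $t$.

**Claim 1.** In $C_{\rm some}$,
$$h(t)=\sum_{i\ge0}2^{-i-1}\sup_{k\ge i}U_k(t).$$
A pure determinization that enters `while *` with counter $i$ either diverges, obtaining $0$, or leaves at a definite $k\ge i$, obtaining at most $U_k(t)$. So $t$ can be attained only if each of these suprema is a maximum. This condition is also sufficient: leave the loop exactly when $U_k(t)=\sup_{j\ge k}U_j(t)$.

For a path weight, Lemma 5.1 and (3) give $U_k>U_\infty$ infinitely often. Since $U_k\to U_\infty$, every supremum is a maximum. For the other two types, $U_k<U_\infty$ for all large $k$, so the suprema for large $i$ are not attained.

**Claim 2, path weights.** In $C_{\rm all}$ we have $h(t)=\sup_kU_k(t)$. As before, $t$ is attained only if this supremum is a maximum. For a path weight, $b_k=0$ and $r_k>0$ for every $k$. Thus all $U_k(t)$ lie strictly below their limit, and $t$ is not attained.

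**Claim 2, other weights.** Put $h_N=\max_{k\le N}U_k$. We first show that, for some $N$,
$$0\le h(t')-h_N(t')=O(|t'-t|^2)\qquad\text{as }t'\to t\text{ in }[0,1].\tag{4}$$

If $t$ is rejected, then $U_k(t)>U_\infty(t)$ for some $k$ by (3). By continuity and uniform convergence, there is an $N$ with $h=h_N$ near $t$.

If $t$ is waiting, choose $N$ such that $x_k(t)\in W$ for all $k\ge N$. Choose $\eta\in(0,1/16]$ such that $\tau$ vanishes within distance $\eta$ of $W$. For small $\delta=|t'-t|>0$, let $J\ge N$ be the largest integer with $\Lambda^J\delta\le\eta$. Up to time $J$, the orbits of $t$ and $t'$ are within distance $\eta$. Hence
$$e_k(t')=0\quad(k\le J+1),\qquad \tau(x_k(t'))=0\quad(N\le k\le J).$$
By (2), $U_k(t')=U_N(t')$ for $N\le k\le J+1$. By (3), all later terms differ from this value by $O(\rho^{J+1})$. Finally, $\rho^{J+1}\le\Lambda^{-2(J+1)}<(\delta/\eta)^2$. This proves (4), and continuity gives $h(t)=h_N(t)$.

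The pure determinizations that leave `while *` with $k\le N$ have finitely many values. Let $P_N\subseteq\mathrm{Ach}$ be the downward closure of their convex hull. Then $h_N(t')=\max_{p\in P_N}w_{t'}\cdot p$.

Take any $p\in F_t$. The function $g(t')=h_N(t')-w_{t'}\cdot p$ is convex and vanishes at $t$. By (4), it is at least $-O(|t'-t|^2)$ near $t$. If $g(t'')<0$ for some $t''$, convexity would give
$$g\big(t+\varepsilon(t''-t)\big)\le\varepsilon g(t''),$$
which contradicts that bound for small $\varepsilon>0$. So $g\ge0$ on $[0,1]$, and no weight vector separates $p$ from $P_N$. Since $P_N$ is compact, convex, and downward closed, $p\in P_N$. ∎

## C Omitted Proofs of Section 6

We use Ornstein's theorem [11], in the form of [2, Thm. 2.5]. Consider a countable MDP with nonnegative terminal rewards and finite optimal values. If it has an optimal scheduler, then it has a memoryless deterministic optimal scheduler.

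### C.1 Proof of Theorem 6.1

The configurations form a set $Q\times\mathbb N$ with $Q$ finite. A step changes the counter, or *level*, by at most one. Write $u=u_{\mathbf w}$ and $v=\sum_iu_i$. Both are bounded and nonnegative. Let $S_N$ be the configuration after $N$ steps, and let $\nu$ be the termination time. Schedulers below are deterministic and may depend on the history.

Call an action $a$ at $s$ *conserving* if $u(s)=\sum_{s'}P(s,a,s')u(s')$. Call a set $R$ of configurations *supported* if, for every nonterminal $s\in R$, there are $N\ge1$ and an $N$-step scheduler from $s$ that uses only conserving actions, stays in $R$, and satisfies
$$\mathbb E[v(S_\nu);\ \nu\le N]\ge v(s)/2.$$
Let $R^*$ be the set of all $s$ from which some scheduler has value at least $u(s)$.

**Step 1: if $s_0$ lies in a supported set $R$, then $u(s_0)$ is achievable.** Restrict the MDP to $R$ and to the conserving actions that stay in $R$. Use $v$ as the terminal reward. Along any scheduler, $v$ is a nonnegative martingale, so at most $v(s)$ can be collected from $s$.

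Concatenating the finite schedulers at least halves the expected uncollected amount in each stage, and so collects exactly $v(s)$. By Ornstein's theorem, a memoryless deterministic scheduler does the same. Under it, $\mathbb E[u_i(S_\nu);\nu<\infty]\le u_i(s_0)$ for each $i$. The sums over $i$ agree, so equality holds for each $i$. Since $f\ge u$ at terminal configurations, any extension of this scheduler to a pure determinization achieves $u(s_0)$.

**Step 2: $R^*$ is supported.** Take a scheduler with value $p\ge u(s)$ from a nonterminal $s$. Let $a$ be its first action, and let $p_{s'}$ be its continuation values. Multiply the $i$-th coordinate of every $p_{s'}$ by $u_i(s)/p_i$, or by $0$ if $p_i=0$. This gives points $p'_{s'}\le p_{s'}$ in $K_{s'}$ with
$$u(s)=\sum_{s'}P(s,a,s')\,p'_{s'}.$$
If $p'_{s'}\ne u(s')$ for some successor, then $\sum_{s'}P(s,a,s')u(s')\in K_s$ would be lexicographically larger than $u(s)$. Hence $a$ is conserving, and $p_{s'}\ge u(s')$ for all successors.

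By induction, the scheduler uses only conserving actions and stays in $R^*$, and its continuation value always dominates $u$. Therefore
$$v(s)-\mathbb E[v(S_\nu);\nu\le N]=\mathbb E[v(S_N);\nu>N]\le\mathbb E\Big[\sum_if_i(S_\nu);\,N<\nu<\infty\Big]\longrightarrow0.\tag{5}$$
A sufficiently large $N$ meets the requirement.

**Step 3: an oracle.** Let $O$ decide the sign of every rational affine combination of finitely many numbers $u_i(s)$. By compactness, the numbers $\mu_j=w^j\cdot u(s)$ satisfy
$$\mu_j=\inf_{\delta>0}\ \sup\{w^j\cdot p:\ p\in D_s,\ w^i\cdot p>\mu_i-\delta\text{ for all }i<j\}.$$
For fixed $n$, the oracle $O$ is thus uniformly arithmetical in the instance and $\mathbf w$. For $n=1$ and $\mathbf w=(1)$, each $u(s)$ is the supremum of a computably enumerable set of rationals, so $O$ is uniformly computable from $\emptyset''$.

**Step 4: $R^*$ is computable from $O$.** Let $R_\ell=\{q:(q,\ell)\in R^*\}$. Stop a run from level $\ell$ as soon as it terminates, reaches a configuration with $v=0$, or reaches level $\ell+1$. For $X\subseteq Q$, let $\phi_\ell(X)$ be the set of all $q$ such that some scheduler from $(q,\ell)$

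- uses only conserving actions,
- stops almost surely, and
- enters level $\ell+1$ only in $X\times\{\ell+1\}$.

This is almost-sure reachability in a finite MDP. The maps $\phi_\ell$ are therefore uniformly computable from $O$.

We claim that $R_\ell=\phi_\ell(R_{\ell+1})$. If $q\in\phi_\ell(R_{\ell+1})$, every stopping configuration lies in $R^*$. By optional stopping, the expected value of $u$ at that configuration is $u(q,\ell)$. Continuing with witnesses for $R^*$ shows $q\in R_\ell$.

Conversely, for $q\in R_\ell$, the scheduler of Step 2 uses conserving actions and stays in $R^*$. On levels up to $\ell$, the positive values of $v$ are bounded away from zero. By (5), the run stops almost surely. This proves the claim.

Call a sequence $(X_\ell)_{\ell\ge0}$ a *thread* if $X_\ell=\phi_\ell(X_{\ell+1})$ for all $\ell$. Two threads that differ at one level differ at all higher levels. Thus there are at most $2^{|Q|}$ threads, and for some $\ell_0$ the sequence $(R_\ell)$ is the only thread with $X_{\ell_0}=R_{\ell_0}$.

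The finite sequences obeying these constraints form an $O$-computable tree over the finite alphabet $2^Q$, with exactly one infinite path. That path is $O$-computable. To find its $\ell$-th entry, search for a greater depth at which all nodes agree on that entry. By König's lemma, the search ends.

**Conclusion.** By Steps 1, 2, and 4, $u(s_0)$ is achievable exactly if some machine with oracle $O$ is total and decides a supported set containing $s_0$. Totality and supportedness are $\Pi^0_2$ relative to $O$. The whole condition is therefore $\Sigma^0_3$ relative to $O$. Step 3 gives both assertions. ∎

**Remark C.1.** If every pure determinization of an instance terminates almost surely, then ALL holds. Indeed, by (S3) every nonterminal configuration has a conserving action. A determinization that uses only such actions achieves $u_{\mathbf w}(s_0)$, by optional stopping. So every extreme point of $K$ is achievable.

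## D Omitted Proofs of Section 7

### D.1 Proof of Corollary 7.2

Let $T$ be a computable tree with an infinite path but no hyperarithmetical one. Then no element of $\operatorname{code}([T])$ is hyperarithmetical. Theorem 5.2 gives the claims about weights. It also shows that $C_{\rm some}$ has a Pareto optimal determinization and that $\mathrm{Ach}\ne K$ for $C_{\rm all}$.

For a Pareto optimal $p$, let $t_p$ be the least $t$ with $p\in F_t$. For rational $r\in[0,1]$, we have $t_p\le r$ exactly if $h(t)-w_t\cdot p$ has infimum $0$ over the rationals in $[0,r]$. So $t_p$ is arithmetical in $p$.

In $C_{\rm some}$, suppose that a Pareto optimal determinization has hyperarithmetical guards. Each pure component of positive weight is then Pareto optimal, and its value $p$ is hyperarithmetical. So $t_p$ is both hyperarithmetical and attained, a contradiction.

In $C_{\rm all}$, let $p\in K$ be hyperarithmetical. Let $p'$ be the largest point of $K$ above $p$ in the usual lexicographic order. It is Pareto optimal. It is also arithmetical in $p$, by the formula of Step 3 in Appendix C, with the supremum further restricted to points exceeding $p-\delta$ in each coordinate. Hence $t_{p'}\notin\operatorname{code}([T])$. By Theorem 5.2, $p'$ is achievable, and so is $p$. ∎

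### D.2 Proof of Theorem 7.3

ALL says that for every $p\in K$ some mixed determinization has value at least $p$. This is $\Pi^1_2$.

For hardness, let $T$ be a computable tree over $\{0,1\}\times\mathbb N$, and let $A\subseteq\{0,1\}^\omega$ be the projection of $[T]$. By the tree normal form, deciding whether $A=\{0,1\}^\omega$ is $\Pi^1_2$-hard. For a suitable $T$, the set $A$ is complete analytic and hence not Borel.

Consider the arc $\pi(t)=(2t-t^2,\,1-t^2)$ for $t\in[0,1]$. It satisfies
$$w_t\cdot\pi(t')=1-t+t^2-(t-t')^2.\tag{6}$$
For a finite binary word $y$, let $I_y=\xi(y0^\omega)+[0,4^{-|y|}]$. Let $L_y$ be the componentwise minimum of $\pi$ on $I_y$. These vectors are dyadic, and the empty word gives $0$. Along the prefixes of $\beta$, they increase to $\pi(\xi(\beta))$. Each coordinate of $L_{yb}-L_y$ lies in $[0,2\cdot4^{-|y|}]$. Also, $L_y$ lies strictly below the value of $\pi$ at the midpoint of $I_y$, in both coordinates.

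The objectives are two Boolean flags, initially false. The program chooses between two modes.

1. It builds a finite word $y$ nondeterministically, sets flag $i$ with probability $(L_y)_i/4$, and stops.
2. It runs rounds $j=0,1,\dots$, holding a node of length $j$ with binary part $y$. In each round it chooses a bit $b$, chooses a number by a counting loop, and extends the node by this pair. If the result is not in $T$, it stops. Otherwise it continues with probability $1/2$. With the remaining probability, it sets flag $i$ with probability $2^{j-1}(L_{yb}-L_y)_i\le1$ and stops.

All probabilities are dyadic, so fair coins suffice. Minsky's simulation [10] implements the program with two counters. It leaves the choices and coin flips unchanged, since they involve only the finite control.

A pure determinization fixes a single sequence of choices, because no choice follows a coin that orders a stop. Conversely, the configuration records all earlier choices, so every such sequence comes from a pure determinization. An accepted round $j$ is reached with probability $2^{-j}$ and contributes $(L_{yb}-L_y)/4$. The values of pure determinizations are therefore exactly
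$$\{L_y/4:y\in\{0,1\}^*\}\ \cup\ \{\pi(\xi(\beta))/4:\beta\in A\}.$$

It follows that $K$ is the downward closure of the convex hull of the compact set $\{\pi(\xi(\beta))/4:\beta\in\{0,1\}^\omega\}$, whatever $T$ is. By (6), a mixture can dominate $\pi(\xi(\beta))/4$ only if all its components have exactly that value. So this point is achievable if and only if $\beta\in A$.

Hence ALL holds exactly if $A=\{0,1\}^\omega$, and adding zero objectives covers $n>2$. Moreover, $A$ is a continuous preimage of $\mathrm{Ach}$. If $A$ is not Borel, neither is $\mathrm{Ach}$. ∎
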